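# Monotone dynamic programming cannot approximate min-max (regret) perfect matching in planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a constant number of scenarios, the known approximation scheme for min-max perfect matching in planar graphs relies on Pfaffians, whereas dynamic programming is enough for shortest path. We ask whether the Pfaffians can be avoided. We model a dynamic program as a monotone real circuit: each table entry is an arbitrary non-decreasing function of two earlier entries, and the recursion may depend on the graph but not on the costs. We construct planar graphs with $n$ vertices and maximum degree 3 on which such a program needs $2^{\Omega(n^{1/34})}$ entries just to detect a perfect matching of cost zero. The same bound follows for approximating minimum weighted perfect matching in planar graphs, and its min-max and min-max regret versions, within any factor. These results are unconditional. To our knowledge, they give the first superpolynomial monotone circuit lower bound for perfect matching in planar graphs. On bipartite planar graphs, $O(n^3)$ entries suffice for detection.

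**Keywords:** min-max, min-max regret, approximation, dynamic programming, monotone circuit, planar graph, perfect matching.

## 1 Introduction

When the coefficients of a combinatorial problem are described by a finite set of scenarios, the min-max and min-max regret criteria select a solution according to its worst scenario [13]. For a constant number of scenarios, Aissi, Bazgan and Vanderpooten [1] showed how to turn suitable pseudo-polynomial algorithms into fully polynomial-time approximation schemes (fptas's). Their algorithms are of two kinds. Shortest path and knapsack are solved by dynamic programming. Spanning tree and planar perfect matching are solved by expanding a determinant or a Pfaffian, which relies on cancellations. Comparing their approach with that of Woeginger [24], they observe that no dynamic programming formulation is known for the last two problems.

This raises a question: *can dynamic programming replace the Pfaffian in the approximation of planar perfect matching?* There is some reason to hope so. Planar graphs have small separators [14], and Baker's technique [3] gives dynamic programming approximation schemes for many planar problems, including maximum matching.

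Lower bounds for dynamic programming are usually proved for monotone circuits. Jukna and Seiwert [11] showed that lower bounds for monotone Boolean circuits carry over to $(\min,+)$ recursions with any approximation ratio. For perfect matching in subgraphs of $K_{n,n}$, Razborov [20] proved the Boolean bound $n^{\Omega(\log n)}$. It was raised to $2^{n^{1/3-o(1)}}$ by Cavalar et al. [4], and to $2^{\Omega(\sqrt n)}$ by Rao [19]. These bounds do not apply to planar graphs. Crossings cannot be removed by a local gadget [10], and the bipartite planar case has small monotone circuits (Section 4.4). For planar graphs, the closest result we know is Valiant's exponential bound [23] for monotone *arithmetic* circuits computing the generating polynomial of perfect matchings exactly. It covers neither the decision problem nor approximation.

In this paper we answer the question negatively for monotone real circuits. This model allows minimum, maximum and addition, and also the scaling, rounding and value-indexed tables used in approximation schemes. We show that such a circuit needs size $2^{\Omega(n^{1/34})}$ to decide whether a subgraph of a fixed planar graph has a perfect matching. Smaller circuits therefore achieve no finite ratio, even for one scenario.

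The proof follows the lifting method of Garg et al. [8], as simplified by Lovett et al. [15]. Their theorems cannot be applied directly, since they connect many copies of each variable in a highly non-planar way. We let the connections cross, give each crossing a random colour, and control the resulting dependencies with Finner's inequality [7].

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 applies it to the min-max, min-max regret and max-min criteria. Two elementary constructions are verified in the appendices.

## 2 Preliminaries

### 2.1 Min-max, max-min and min-max regret versions

An instance consists of a graph $G$ and $k$ scenarios, each giving a coefficient $c^s_f\in\mathbb N$ to every edge $f$. For a matching $M$, let $val(M,s)=\sum_{f\in M}c^s_f$. Let $val^*_s$ be the minimum value of a perfect matching in scenario $s$.

MIN-MAX WEIGHTED PERFECT MATCHING minimizes $\max_s val(M,s)$ over perfect matchings. MIN-MAX REGRET WEIGHTED PERFECT MATCHING minimizes $\max_s(val(M,s)-val^*_s)$. MAX-MIN MATCHING maximizes $\min_s val(M,s)$ over all matchings. We write $opt$ for the optimal value and allow $k=1$, which gives the classical problems.

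### 2.2 Monotone programs

A *monotone program* of *size* $N$ for $G$ is a sequence $g_1,\dots,g_N$ of functions of the coefficients, with values in $\mathbb R\cup\{\pm\infty\}$. Each $g_r$ is one of the following:

- a coefficient;
- a constant;
- $\varphi_r(g_{r'},g_{r''})$, where $r',r''<r$ and $\varphi_r$ is any function that is non-decreasing in both arguments.

The output is $g_N$. This is a monotone real circuit in the sense of Pudlák [18]. The program may depend arbitrarily on $G$, on the required ratio and on the range of the coefficients. Algorithms that subtract one entry from another, or that rearrange the recursion after inspecting the coefficients, are not covered in general.

A program is a *$\rho$-approximation* if $opt\le g_N\le\rho\cdot opt$ for minimization, or $opt/\rho\le g_N\le opt$ for maximization. For one scenario, it *detects zero-cost perfect matchings* if $g_N(c)<g_N(c')$ for all 0-1 cost vectors $c,c'$ with $opt(c)=0<opt(c')$.

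As an illustration, consider MIN-MAX SHORTEST PATH. For $u\in\{0,\dots,U\}^k$, let $T_h(v,u)$ be 0 if some walk with at most $h$ arcs reaches $v$ with value at most $u$ in all coordinates, and 1 otherwise. Then $T_h(v,u)$ is the minimum of $T_{h-1}(v,u)$ and of the terms
$$\max\Big\{T_{h-1}(v',u-u'),\ \max_s \mathbf 1[c^s_{v'v}>u'_s]\Big\},$$
taken over arcs $(v',v)$ and vectors $0\le u'\le u$. All these operations are non-decreasing. So are rounding the costs up to multiples of $\varepsilon L/n$ and taking the best result over $L=1,2,4,\dots$. For constant $k$ and costs at most $c_{max}$, we get a monotone $(1+\varepsilon)$-approximation of size polynomial in $n$, $1/\varepsilon$ and $\log c_{max}$.

## 3 A general lower bound

**Theorem 1** *There is a constant $\gamma>0$ with the following property. For every sufficiently large even $n$, there is a planar graph $G$ with $n$ vertices, maximum degree 3 and a perfect matching, such that every monotone program detecting zero-cost perfect matchings in $G$ has size at least $2^{\gamma n^{1/34}}$.*

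We start from an infeasible orientation problem on a grid whose infeasibility cannot be seen locally. We then draw many copies of each grid node in the plane. One family of cost vectors encodes random states of all the copies. A second family selects one copy of each node and imposes the infeasible problem on the selected copies. We show that a small program cannot separate the two families.

Throughout, $t$ is a sufficiently large integer and
$$w=\lfloor t/50\rfloor,\qquad W=t^8,\qquad D=w+\big\lceil w\log_2(1+2^8t^2W)\big\rceil=O(t\log t).$$

### 3.1 An orientation problem

Let $\Gamma=(V,E)$ be the $t\times t$ grid, whose vertices we call *nodes*. Associate two parallel *links* with each edge. Fix a node $i_0$, and give each node $i$ the capacity $\kappa(i)=\deg(i)$, except that $\kappa(i_0)=\deg(i_0)-1$. The total capacity is $2|E|-1$. Hence the links cannot be oriented so that every in-degree is at most the capacity.

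An *orientation on* $I\subseteq V$ orients exactly the links having an end in $I$.

**Proposition 1** *There is a family of orientations on subsets of $V$, called* safe*, such that:*

1. *the orientation on $\emptyset$ is safe;*
2. *a safe orientation on $I$ restricts to a safe orientation on every subset of $I$;*
3. *a safe orientation on $I$ extends to a safe orientation on every $I'\supseteq I$ with $|I'|\le3w$;*
4. *in a safe orientation on $I$, each $i\in I$ has in-degree at most $\kappa(i)$.*

**Proof:** See Appendix A. □

### 3.2 The planar graph

We first build an auxiliary plane graph $H$. Represent the nodes $i$ by disjoint unit squares $Q_i$ arranged in a grid. Represent each edge $e=ij$ by a unit square $Q_e$ sharing one side with $Q_i$ and the opposite side with $Q_j$. Call one end of $e$ its *first end* and the other its *second end*.

For each node $i$ and each $x\in[W]=\{1,\dots,W\}$, choose a *centre* inside $Q_i$. For each edge $e$ at $i$, choose also five *ports* on the common side of $Q_i$ and $Q_e$. Number them $1,\dots,5$ along this side, using the same direction on both sides of $Q_e$. Then draw two kinds of straight segments.

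- *Legs* join the centre $(i,x)$ to each of its ports. The leg ending at port $h$ on the side of $e$ has *type* $(e,h)$.
- *Wires* cross $Q_e$. For $e=ij$, $(x,x')\in[W]^2$ and $h\in[5]$, a wire of type $(e,h)$ joins port $h$ of $(i,x)$ to port $h$ of $(j,x')$.

Choose all points generically. Then no segment passes through a centre or a port other than its ends, and each crossing lies on exactly two segments. Legs with the same centre do not cross, and neither do the five wires with the same pair $(x,x')$.

Around each centre $(i,x)$, draw a small circle meeting only its own legs, and erase the inside. We call this circle the *ring* $R_{i,x}$. The ports, the crossings and the points where legs meet their rings are the vertices of a connected plane graph. Each ring is a cycle of length $5\deg(i)$ bounding a face. Around it, the legs of types $(e,1),\dots,(e,5)$ are consecutive.

Finally, put a new vertex in every other face and join it to all corners of that face. The result is $H$. Its faces are rings and triangles, parallel edges being allowed. It has $O(t^2W^4)=O(t^{34})$ edges.

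A colouring $a:V(H)\to\mathbb Z_2$ is *admissible* if every ring $R_{i,x}$ has at most $2\kappa(i)$ bichromatic edges.

**Proposition 2** *There is a planar graph $G$ with maximum degree 3 and $O(t^{34})$ vertices, having two distinguished edges $f^0,f^1$ for each edge $f$ of $H$, with the following properties. Every perfect matching $M$ of $G$ contains exactly one of $f^0,f^1$, say $f^{\lambda_M(f)}$. The maps $\lambda_M$ are exactly the maps $uv\mapsto a(u)+a(v)$ with $a$ admissible.*

**Proof:** See Appendix B. □

### 3.3 Two families of cost vectors

The nodes and the edges of $\Gamma$ are both called *blocks*. Each block has several *options*, and each option has a set of vertices of $H$.

- The options of a node $i$ are the $x\in[W]$. The vertices of option $x$ are those on $R_{i,x}$ and its legs, ports included.
- The options of an edge $e$ are the pairs $(x,x')\in[W]^2$. The vertices of such an option are the crossings on its five wires.

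A vertex of $H$ occurs in at most one block, and in at most two options of that block.

A *state* of node $i$ is an orientation of the links at $i$ with in-degree at most $\kappa(i)$. There are at most $2^8$ states. A state gives a colour to each leg type $(e,h)$ at $i$. For odd $h$, the colour is 0. For $h=2$ (resp. $h=4$), it is 1 exactly when the first (resp. second) link of $e$ points to $i$. If each vertex of a ring receives the colour of its leg, the number of bichromatic ring edges is twice the in-degree, hence at most $2\kappa(i)$.

**Vectors with optimal value zero.** Define a random colouring $a$ by the following independent choices. Each ring is coloured according to a uniformly random state of its node. Each port and each crossing receives a uniformly random colour. All other vertices receive 0. Let $\mu$ be the law of $a$.

Every such $a$ is admissible. Fix a corresponding perfect matching $M_a$, and let $c^a$ be 0 on $M_a$ and 1 elsewhere. Then $opt(c^a)=0$.

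**Vectors with positive optimal value.** Choose $x\in[W]^V$ uniformly. It *selects* option $x_i$ of each node $i$, and option $(x_i,x_j)$ of each edge $ij$. Next choose a map $b$ from the vertices of the selected options to $\mathbb Z_2$. It is 0 on ring vertices, and independent and uniform on ports and crossings. Let $\nu$ be the law of $y=(x,b)$.

Put $\chi(f)=1$ if $f$ is the last edge, towards the second end of $e$, of a wire of type $(e,2)$ or $(e,4)$. Put $\chi(f)=0$ otherwise. For each edge $f=uv$ on a selected leg or wire, $y$ *forbids* the edge $f^\ell$ of $G$ with $\ell\ne b(u)+b(v)+\chi(f)$. Let $c^y$ be 1 on forbidden edges and 0 elsewhere.

**Proposition 3** *For every $y$, we have $opt(c^y)>0$.*

**Proof:** Suppose that a perfect matching avoids all forbidden edges, and let $a$ be a corresponding admissible colouring. Then $z=a+b$ satisfies
$$z(u)+z(v)=\chi(uv)\tag{1}$$
on every edge of a selected leg or wire. Moreover, $z=a$ on the selected rings.

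Consider an edge $e=ij$. By (1), the vertices of type $(e,h)$ on the selected rings of $i$ and $j$ have equal colours for odd $h$ and different colours for even $h$. So, for each $h\le4$, the ring edge between types $(e,h)$ and $(e,h+1)$ is bichromatic on exactly one of the two rings. The selected rings thus have at least $4|E|$ bichromatic edges in total. Admissibility allows only $2\sum_i\kappa(i)=4|E|-2$. □

### 3.4 Cylinders and dense sets

A block is *inside* $I\subseteq V$ if it is a node of $I$ or an edge with both ends in $I$. Let $y_I$ consist of $(x_i)_{i\in I}$ and of the restriction of $b$ to the selected options of blocks inside $I$.

A safe orientation $\sigma$ on $I$ gives a state to each node of $I$. It thereby defines a colouring $z_\sigma$ of the selected options inside $I$. Each vertex on a leg receives the colour of the leg's type. Each crossing on a wire of type $(e,h)$ receives the colour of type $(e,h)$ at the first end of $e$. Since a link points to exactly one of its ends, $z_\sigma$ satisfies (1) on all selected legs and wires inside $I$.

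Define the *cylinder*
$$C(y_I,\sigma)=\{a:\ a=b+z_\sigma\text{ on the selected options inside }I\}.$$
It has positive $\mu$-measure. Three facts follow from the definitions.

- **(C1)** If $I'\subseteq I$ and $\sigma'$ is the restriction of $\sigma$ to $I'$, then $C(y_I,\sigma)\subseteq C(y_{I'},\sigma')$.
- **(C2)** Let $a\in C(y_I,\sigma)$, and let $f$ lie on a leg or wire of a block inside $I$. If $y$ forbids $f^\ell$, then $f^\ell\notin M_a$.
- **(C3)** For fixed $I$, $(x_i)_{i\in I}$ and $\sigma$, different values of $y_I$ give disjoint cylinders.

A non-empty set $Y$ of pairs $y$ is *$I$-dense with value $\alpha$* if $y_I=\alpha$ throughout $Y$ and
$$\nu(\mathcal E\mid Y)\le2^{|I'\setminus I|}\,\nu(\mathcal E\mid y_I=\alpha)$$
for every $I'\supseteq I$ and every event $\mathcal E$ determined by $y_{I'}$. The next statement adapts the density restoration argument of Göös et al. [9].

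**Proposition 4** *If $\nu(Y)\ge2^{-w}$, then $Y$ contains an $I$-dense set for some $I$ with $|I|\le w$.*

**Proof:** Choose an inclusion-maximal $I$ for which some possible value $\alpha$ of $y_I$ satisfies
$$\nu(y_I=\alpha\mid Y)\ge2^{|I|}\nu(y_I=\alpha).$$
The empty set qualifies, so $I$ exists. The left side is at most $2^w\nu(y_I=\alpha)$, so $|I|\le w$.

Let $Y'=\{y\in Y:y_I=\alpha\}$. For $I'\supsetneq I$ and a value $\alpha'$ of $y_{I'}$ extending $\alpha$, maximality gives
$$\nu(y_{I'}=\alpha'\mid Y')=\frac{\nu(y_{I'}=\alpha'\mid Y)}{\nu(y_I=\alpha\mid Y)}\le2^{|I'\setminus I|}\,\nu(y_{I'}=\alpha'\mid y_I=\alpha).$$
Summing over $\alpha'$ shows that $Y'$ is $I$-dense. □

To deal with crossings, we use the following case of Finner's generalized Hölder inequality [7]. *Let each of the events $F_1,\dots,F_q$ be determined by a subset of a finite family of independent random variables. If each variable belongs to at most two of these subsets, then $\Pr[\bigcap_jF_j]\le\prod_j\Pr[F_j]^{1/2}$.*

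**Proposition 5** *Let $Y$ be $I$-dense with value $\alpha$, let $\sigma$ be a safe orientation on $I$, and let $C=C(\alpha,\sigma)$. For each $y\in Y$, let $\sigma_y$ be a safe orientation on some $I_y\supseteq I$ that extends $\sigma$. Then*
$$\mu\Big(\bigcup_{y\in Y}C(y_{I_y},\sigma_y)\ \Big|\ C\Big)\ge1-2^{-D}.$$

**Proof:** Call a block *free* if it is not inside $I$. Conditioning on $C$ does not change the law of the colours in free blocks, and different free blocks remain independent.

A *token* $\omega$ consists of a free block, one of its options, and a colouring of the vertices of this option that has positive probability under $\mu$. Denote this probability by $p(\omega)$. If the option has $len(\omega)$ ports and crossings, then
$$p(\omega)\ge2^{-8-len(\omega)}.\tag{2}$$
The token is *present* in $a$ if $a$ agrees with its colouring.

For $y\in Y$, let $T(y)$ contain one token for each free block inside $I_y$: the selected option, coloured by $b+z_{\sigma_y}$. A colouring $a\in C$ belongs to $C(y_{I_y},\sigma_y)$ exactly when all tokens of $T(y)$ are present. Say that a set of tokens *fails* if it contains no $T(y)$. We must show that the set of present tokens fails with probability at most $2^{-D}$.

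*Step 1: removing the dependencies.* Let $Z$ be a set of tokens of one block. For each option, consider the event that no token of $Z$ with this option is present. Tokens with the same option are mutually exclusive, so this event has probability one minus the sum of their probabilities. Each ring state, port colour or crossing colour affects at most two of these events. Finner's inequality therefore gives
$$\Pr[\text{no token of }Z\text{ is present}]\le\exp\Big(-\tfrac12\sum_{\omega\in Z}p(\omega)\Big).\tag{3}$$

Let $P$ be a random set containing each token independently with probability $1-e^{-p(\omega)/2}$. The right side of (3) equals $\Pr[P\cap Z=\emptyset]$.

Replace the present tokens by those of $P$, one block at a time. At each replacement, fix the tokens in all other blocks. Each $T(y)$ has at most one token in the current block. Hence either failure is already impossible, or it occurs exactly when a certain set $Z$ of tokens of this block is missed. By (3), the replacement does not decrease the probability of failure. It suffices to bound the probability that $P$ fails.

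The set $P$ is distributed as the union of $D$ independent copies of a set $P_1$ that contains each token independently with probability
$$q(\omega)=1-e^{-p(\omega)/(2D)}\ge\frac{p(\omega)}{3D}.\tag{4}$$
So it is enough to prove that $P_1$ fails with probability at most $1/2$.

*Step 2: a second moment estimate.* This is the usual computation for a spread family of sets, as in the theory of robust sunflowers [21, 15]. Write $q(J)=\prod_{\omega\in J}q(\omega)$. Let $y,y'$ be independent with law $\nu(\cdot\mid Y)$, and put
$$X=\mathbb E_y\,\frac{\mathbf 1[T(y)\subseteq P_1]}{q(T(y))}.$$
Then $\mathbb EX=1$ and
$$\mathbb EX^2=\mathbb E_{y,y'}\frac1{q(T(y)\cap T(y'))}\le\mathbb E_y\sum_{J\subseteq T(y)}\frac{\Pr_{y'}[J\subseteq T(y')]}{q(J)}.\tag{5}$$

Fix $y$ and $J\subseteq T(y)$. Let $B$ be the set of nodes outside $I$ that are blocks, or ends of blocks, of tokens in $J$. Put $m=|B|$. Every free block involves a node outside $I$, and each node is involved in at most five blocks. Thus $|J|\le5m$, and at most $2^{5m}$ subsets $J$ of $T(y)$ give the same set $B$.

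Suppose that $J\subseteq T(y')$, where $y'=(x',b')$. Then $x'$ agrees with $x$ on $B$. Moreover, for each $\omega\in J$, the restriction of $b'$ to the vertices of $\omega$ belongs to a fixed list of at most $2^8$ maps. Indeed, it is the colouring of $\omega$ plus $z_{\sigma_{y'}}$, and on this option $z_{\sigma_{y'}}$ depends on at most eight links.

These conditions define an event determined by $y'_{I\cup B}$. Under $\nu(\cdot\mid y'_I=\alpha)$, the $x'_i$ with $i\notin I$ are independent and uniform. Given $x'$, so are the values of $b'$ on the selected ports and crossings of free blocks. By density, and then by (2) and (4),
$$\Pr_{y'}[J\subseteq T(y')]\le\Big(\frac2W\Big)^m\prod_{\omega\in J}2^{8-len(\omega)}\le\Big(\frac2W\Big)^m(3\cdot2^{16}D)^{5m}\,q(J).$$

Summing over $B$ and $J$ in (5), we obtain
$$\mathbb EX^2\le(1+\theta)^{t^2},\qquad\text{where }\ \theta=\frac2W(6\cdot2^{16}D)^5=O(t^{-3}\log^5t).$$
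For large $t$, this is at most 2. Hence $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge1/2$, as required. □

### 3.5 Proof of Theorem 1

Suppose that a monotone program $g_1,\dots,g_N$ with $N\le2^{w-1}$ detects zero-cost perfect matchings in $G$. Abbreviate $g_r(c^a)$ to $g_r(a)$, and $g_r(c^y)$ to $g_r(y)$. By Proposition 3, $g_N(a)<g_N(y)$ for all $a$ and $y$.

*Removing exceptional vectors.* Let $A_1$ and $Y_1$ be the supports of $\mu$ and $\nu$. We define decreasing sequences $A_r$ and $Y_r$ as follows.

An element $a\in A_r$ is kept in $A_{r+1}$ if every cylinder $C=C(y_I,\sigma)$ with $|I|\le w$ that contains $a$ satisfies
$$\mu\big(\{a'\in A_r:\ g_r(a')\le g_r(a)\}\mid C\big)>2^{-D}.\tag{6}$$
The elements removed because of a given $C$ have measure at most $2^{-D}\mu(C)$, as one sees by considering the one with the largest value of $g_r$. There are at most $(1+2^8t^2W)^w$ choices for $I$, $(x_i)_{i\in I}$ and $\sigma$. By (C3) and the choice of $D$,
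$$\mu(A_r\setminus A_{r+1})\le2^{-D}(1+2^8t^2W)^w\le2^{-w}.$$

An element $y\in Y_r$ is kept in $Y_{r+1}$ if there is a set $I_r(y)$ of at most $w$ nodes such that
$$\{y'\in Y_r:\ g_r(y')\ge g_r(y)\}\ \text{ contains an $I_r(y)$-dense set with value }y_{I_r(y)}.\tag{7}$$
We have $\nu(Y_r\setminus Y_{r+1})<2^{-w}$. Otherwise, by Proposition 4, the removed set would contain an $I$-dense set with $|I|\le w$. An element of that set with the smallest value of $g_r$ would satisfy (7), a contradiction.

It follows that $\mu(A_N)\ge1/2$ and $\nu(Y_N)\ge1/2$.

*Descending through the program.* A *position at $r$* is a tuple $(I,\alpha,\sigma,A,Y)$ such that:

- $|I|\le w$ and $\sigma$ is a safe orientation on $I$;
- $Y\subseteq Y_r$ is $I$-dense with value $\alpha$;
- $A\subseteq A_r\cap C(\alpha,\sigma)$ and $\mu(A\mid C(\alpha,\sigma))>2^{-D}$;
- $g_r(a)<g_r(y)$ for all $a\in A$ and $y\in Y$.

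Since $\nu(Y_N)\ge1/2$, the set $Y_N$ is $\emptyset$-dense. Thus $I=\emptyset$, $A=A_N$ and $Y=Y_N$ give a position at $N$. Consider a position at the smallest possible index $r$. The last condition shows that $g_r$ is not a constant. Two cases remain.

Suppose first that $g_r=\varphi_r(g_{r'},g_{r''})$. Each $y\in Y$ belongs to both $Y_{r'+1}$ and $Y_{r''+1}$, so we may put
$$I_y=I\cup I_{r'}(y)\cup I_{r''}(y).$$
This set has at most $3w$ nodes. By Proposition 1, $\sigma$ extends to a safe orientation $\sigma_y$ on $I_y$. Since $\mu(A\mid C(\alpha,\sigma))>2^{-D}$, Proposition 5 gives $a\in A$ and $y\in Y$ with $a\in C(y_{I_y},\sigma_y)$.

As $g_r(a)<g_r(y)$ and $\varphi_r$ is non-decreasing, we may assume that $g_{r'}(a)<g_{r'}(y)$. Let $I'=I_{r'}(y)$, and let $\sigma'$ be the restriction of $\sigma_y$ to $I'$, which is safe. By (C1), $a$ belongs to $C'=C(y_{I'},\sigma')$. Put
$$A'=\{a'\in A_{r'}\cap C':\ g_{r'}(a')\le g_{r'}(a)\}.$$
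Since $a\in A_{r'+1}$, condition (6) gives $\mu(A'\mid C')>2^{-D}$. Let $Y'$ be the dense set provided by (7) for $y$ at index $r'$. For all $a'\in A'$ and $y'\in Y'$,
$$g_{r'}(a')\le g_{r'}(a)<g_{r'}(y)\le g_{r'}(y').$$
So $(I',y_{I'},\sigma',A',Y')$ is a position at $r'<r$, a contradiction.

Suppose now that $g_r$ is the cost of an edge of $G$. This edge belongs to $M_a$ for every $a\in A$, and is forbidden by every $y\in Y$. It therefore has the form $f^\ell$, where $f$ lies on a leg or a wire. Add to $I$ the one or two nodes of the block of $f$, obtaining $I'$. Extend $\sigma$ to a safe orientation $\sigma'$ on $I'$. Proposition 5, with $I_y=I'$ and $\sigma_y=\sigma'$, gives $a\in A$ and $y\in Y$ with $a\in C(y_{I'},\sigma')$. This contradicts (C2).

We conclude that $N>2^{w-1}=2^{\Omega(t)}$, while $G$ has $O(t^{34})$ vertices. Given a large even $n$, choose $t=\Theta(n^{1/34})$ so that $G$ has at most $n$ vertices. Complete $G$ with isolated edges, whose costs are fixed to 0. □

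### 3.6 General remarks

Consider an $\{\wedge,\vee\}$-circuit deciding whether a spanning subgraph of $G$ has a perfect matching. Exchange $\wedge$ with $\vee$ and 0 with 1, and give cost 0 to the edges of the subgraph and cost 1 to the others. The result is a monotone program that detects zero-cost perfect matchings. We obtain the following.

**Corollary 1** *Perfect matching in the spanning subgraphs of a fixed $n$-vertex planar graph of maximum degree 3 requires, in the worst case, monotone Boolean circuits of size $2^{\Omega(n^{1/34})}$.*

We have not optimized the exponent. It cannot exceed $1/2$, since dynamic programming over planar separators [14] gives $(\min,+)$ programs of size $2^{O(\sqrt n)}$.

The colouring problem on $H$ combines two ingredients. The parity constraints allow information to pass through crossings. The capacities on the rings express a pigeonhole principle on the grid, like the mutilated chessboard principle, which is known to be hard for resolution [2, 5]. Perfect matchings in non-bipartite planar graphs can express both at once.

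## 4 Applications

In Sections 4.1–4.3, $G$ is the graph of Theorem 1. The constants in the lower bounds depend neither on the ratio nor on the number of scenarios. Additive changes of $O(n)$ in the size of a program are absorbed in these bounds.

### 4.1 Min-max perfect matching

**Corollary 2** *For every $k\ge1$ and $\rho\ge1$, a monotone $\rho$-approximation for* MIN-MAX WEIGHTED PERFECT MATCHING *on $G$ has size $2^{\Omega(n^{1/34})}$. This holds already for costs in $\{0,1\}$, and also for costs in $\{1,K\}$ with $K=\lfloor\rho n/2\rfloor+1$.*

**Proof:** Use the same vector $c$ in all scenarios. With 0-1 costs, the output is 0 if $opt(c)=0$, and at least 1 otherwise. For the second claim, first apply the non-decreasing map $c_f\mapsto1+(K-1)c_f$. The output is then at most $\rho n/2<K$ if $opt(c)=0$, and at least $K$ otherwise. In both cases Theorem 1 applies. □

The ratio $\rho$ may be any function of $n$. When it is polynomial in $n$, the positive costs used above are polynomially bounded. So programs of pseudo-polynomial size are excluded as well.

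### 4.2 Min-max regret perfect matching

Regret is not a monotone function of the costs, because the values $val^*_s$ are subtracted. To obtain a meaningful statement, we restrict attention to instances on which these values vanish. Supplying them to the program then gives no help.

**Corollary 3** *There is a planar graph with $2n$ vertices and maximum degree at most 4 on which, for every $k\ge2$ and $\rho\ge1$, a monotone $\rho$-approximation for* MIN-MAX REGRET WEIGHTED PERFECT MATCHING *has size $2^{\Omega(n^{1/34})}$. This holds even if the program only has to be correct on 0-1 instances with $val^*_s=0$ for all $s$.*

**Proof:** Fix a perfect matching $M_0$ of $G$. Alongside each edge $uv\in M_0$, add a path $u,u',v',v$ with two new vertices. Call $uu'$ and $v'v$ its *outer* edges.

The first scenario has costs $c$ on $G$ and 0 on the new edges. The second has cost 1 on outer edges and 0 elsewhere. Any further scenarios are zero.

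The outer edges form a perfect matching, so $val^*_1=0$. The edges $u'v'$ together with $M_0$ show that $val^*_2=0$. A perfect matching of regret zero uses no outer edge, so one exists exactly when $G$ has a perfect matching of $c$-cost zero. Theorem 1 applies. □

### 4.3 Max-min matching

For maximum weighted matching in planar graphs, Baker's technique [3] gives $(\max,+)$ programs of size $2^{O(1/\varepsilon)}n$ and ratio $1+\varepsilon$. An exponential dependence on a power of $1/\varepsilon$ is unavoidable for monotone programs.

**Corollary 4** *For every $k\ge1$ and every sufficiently small $\varepsilon>0$, there is a planar graph with at most $2/\varepsilon$ vertices on which a monotone $(1+\varepsilon)$-approximation for* MAX-MIN MATCHING *has size $2^{\Omega(\varepsilon^{-1/34})}$, even for weights in $\{0,1\}$.*

**Proof:** Take $G$ with $n$ the largest even integer not exceeding $2/\varepsilon$. Use the weights $1-c_f$ in all scenarios. The optimum is $n/2$ if $G$ has a perfect matching of $c$-cost zero, and at most $n/2-1$ otherwise. Since $(n/2)/(1+\varepsilon)>n/2-1$, the output is larger in the first case than in the second.

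Negate every entry of the program. Each operation $\varphi(u,v)$ becomes $-\varphi(-u,-v)$, which is non-decreasing, and each input becomes $c_f-1$. The resulting monotone program detects zero-cost perfect matchings. □

### 4.4 Bipartite planar graphs

The graph of Theorem 1 is necessarily non-bipartite. This follows from the classical description of planar flows and tilings by potentials on faces [16, 22]. We give the short argument for completeness.

**Proposition 6** *On a bipartite planar graph with $n$ vertices that has a perfect matching, zero-cost perfect matchings are detected by a monotone program of size $O(n^3)$. For $k$ scenarios and costs at most $c_{max}$, where $c_{max}\ge2$,* MIN-MAX WEIGHTED PERFECT MATCHING *has a monotone $n$-approximation of size $O((n^3+kn)\log c_{max})$.*

**Proof:** Direct all edges from one colour class to the other, and let $\xi^0$ be the incidence vector of a fixed perfect matching. An integer vector $\xi$ has sum 1 at each vertex exactly when $\xi-\xi^0$ is a circulation. By planarity, this means that
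$$\xi_f=\xi^0_f+\pi(\mathrm{left}(f))-\pi(\mathrm{right}(f))$$
for some integer potential $\pi$ on the faces.

For a threshold $\beta$, put $u_f=\mathbf 1[\max_sc^s_f\le\beta]$. The conditions $0\le\xi_f\le u_f$ are difference constraints on $\pi$. They are feasible exactly when there is no negative cycle in a fixed digraph on the faces, with arc lengths $\xi^0_f$ and $u_f-\xi^0_f$. The negated lengths are non-decreasing in the costs. Running the Floyd–Warshall recursion on them with $(\max,+)$ gives a monotone test of size $O(n^3+kn)$. The case $k=1$, $\beta=0$ proves the first claim.

For the second claim, run the test for $\beta=0,1,2,4,\dots$, up to the first power of two that is at least $c_{max}$. Output $n\beta/2$ for the smallest feasible $\beta$. This value is at least $opt$. Every threshold that is at least $opt$ is feasible, so the chosen one satisfies $\beta\le2\,opt$. □

## 5 Conclusions

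The Pfaffian in the approximation schemes of [1] for planar perfect matching cannot be replaced by a monotone dynamic program. Such programs need size $2^{\Omega(n^{1/34})}$ to achieve any finite ratio, already for one scenario and maximum degree 3.

Three questions remain open. The first is the correct exponent, which lies between $1/34$ and $1/2$. The second is the best ratio of polynomial-size monotone programs on bipartite planar graphs. The third concerns spanning trees. With one scenario, a $(\min,\max,+)$ program of size $O(n^3)$ is exact [12], but we do not know whether a monotone fptas exists for two scenarios.

## A Proof of Proposition 1

We maintain Hall's condition on small sets, following an idea of Feldman, Friedman and Pippenger [6]. For an orientation of any set of links and for $U\subseteq V$, define
$$sl(U)=\sum_{i\in U}\kappa(i)-\#\{\text{oriented links with head in }U\}-\#\{\text{unoriented links with both ends in }U\}.$$
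Call the orientation *safe* if $sl(U)\ge0$ whenever $|U|\le t^2/2$.

Let $\delta(U)$ be the set of edges of $\Gamma$ leaving $U$. If no link is oriented, then $sl(U)=|\delta(U)|-\mathbf 1[i_0\in U]$. Since $\Gamma$ is connected, item 1 follows. Orienting a link lowers $sl(U)$ by one if $U$ contains its head but not its tail, and otherwise leaves $sl(U)$ unchanged. This proves item 2. Taking $U=\{i\}$ proves item 4.

For item 3, we first check that $|\delta(U)|\ge t/2$ whenever $t^2/4<|U|\le t^2/2$. Call a row or column *mixed* if it meets both $U$ and its complement. Each mixed line contains an edge of $\delta(U)$. If $|\delta(U)|<t/2$, then fewer than $t/2$ rows and fewer than $t/2$ columns are mixed. Every unmixed row meets every unmixed column, so all unmixed lines lie on the same side of the partition. The other side then has fewer than $t^2/4$ nodes, a contradiction.

At most $24w\le t/2-2$ links have an end in $I'$. We orient the missing ones one at a time, preserving safety. At each step, every $U$ with $t^2/4<|U|\le t^2/2$ satisfies
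$$sl(U)\ge t/2-1-24w\ge1.$$

Suppose that neither orientation of the next link $ij$ is safe. Then there are sets $U_1,U_2$ of slack zero and size at most $t^2/2$, with $i\in U_1\setminus U_2$ and $j\in U_2\setminus U_1$. By the last inequality, both have size at most $t^2/4$. Hence $|U_1\cup U_2|\le t^2/2$. Since $ij$ is an unoriented link between $U_1\setminus U_2$ and $U_2\setminus U_1$,
$$sl(U_1\cup U_2)+sl(U_1\cap U_2)\le sl(U_1)+sl(U_2)-1=-1.$$
This contradicts the safety of the current orientation. □

## B Proof of Proposition 2

Passing from cuts of a plane graph to matchings through its dual is classical; see, e.g., [17]. We need a gadget that enforces both parity and a capacity.

For $d,\kappa\ge1$, define a graph $K(d,\kappa)$ as follows.

- For $1\le r\le2\kappa$ and $1\le j\le d$, take two adjacent vertices $v^-_{r,j}$ and $v^+_{r,j}$.
- Join $v^+_{r,j}$ to $v^-_{r,j+1}$ and to $v^-_{r+1,j}$, whenever these vertices exist.
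- For each column $j$, add a path $\tau_j,s_j,v^-_{1,j}$. The vertices $\tau_j$ are the *terminals*.
- Add the $\kappa$ *end edges* $v^+_{2r-1,d}v^+_{2r,d}$, for $r=1,\dots,\kappa$.

Draw $v^-_{r,j}$ just above and to the left of position $(r,j)$ of a rectangular array, and $v^+_{r,j}$ just below and to the right. This gives a plane graph of maximum degree 3. Its terminals have degree 1 and lie in order on the outer face.

We claim that, for a set $T$ of terminals, $K(d,\kappa)-T$ has a perfect matching exactly when $|T|$ is even and at most $2\kappa$.

The vertices $s_j,v^+_{r,j}$ form one class, and the vertices $\tau_j,v^-_{r,j}$ form another class of the same size. All edges join the two classes, except the end edges, which lie in the first. A perfect matching of $K(d,\kappa)-T$ must therefore use exactly $|T|/2$ end edges. This proves necessity.

Conversely, let $j_1>\dots>j_{2m}$ be the columns of $T$, with $m\le\kappa$. For $r=1,\dots,2m$, follow column $j_r$ down to row $r$, and then follow row $r$ to column $d$. These paths of positions are pairwise disjoint. Take the edges $s_{j_r}v^-_{1,j_r}$, the edges joining consecutive positions of each path, and the first $m$ end edges. Complete them with $v^-_{r,j}v^+_{r,j}$ at all unused positions, and with $\tau_js_j$ for $\tau_j\notin T$. The result is a perfect matching of $K(d,\kappa)-T$, which proves the claim.

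We now construct $G$. Place a copy of $K(5\deg(i),\kappa(i))$ in each ring $R_{i,x}$, and a copy of $K(3,1)$ in each triangular face of $H$. Assign the terminals of each gadget to the edges of its face in cyclic order. For each edge $f$ of $H$, join its two terminals $\tau,\tau'$ by a path $\tau,p_f,p'_f,\tau'$ crossing $f$. Put $f^1=\tau p_f$ and $f^0=p_fp'_f$. The gadgets have bounded size, so $G$ has $O(|E(H)|)$ vertices. It is planar and has maximum degree 3.

A perfect matching $M$ contains exactly one of $f^0,f^1$, since $p_f$ has degree 2. If it contains $f^1$, both terminals of $f$ are matched outside their gadgets. If it contains $f^0$, both are matched inside. By the claim, a map $\lambda:E(H)\to\mathbb Z_2$ equals some $\lambda_M$ exactly when it has an even number of ones around every face and at most $2\kappa(i)$ ones around every ring $R_{i,x}$.

Face boundaries generate the cycle space of a plane graph. The parity condition therefore says that $\lambda(uv)=a(u)+a(v)$ for some colouring $a$. The condition on the rings says that $a$ is admissible. □
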